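# Recovering a composite from its homogenized energies: the convex and the nonconvex case

Claude

*Autonomous unpublished manuscript*

ABSTRACT. — We determine what the homogenization of vectorial integral functionals retains of a stationary ergodic medium with finitely many phases, in dimension $d\ge2$. Suppose that two media have the same homogenized energy, or equivalently the same homogenized Lagrangian, for all smooth uniformly convex phase energies with any number of unknown functions. Assume that both media have interfaces of measure zero, or that one is periodic. Then either they have the same law up to a dilation $x\mapsto tx$, $t\neq0$, or they are parallel laminates with the same volume fractions. If nonconvex energies are allowed, $(d+1)^2$ unknown functions suffice, no regularity is needed, and laminates cease to be an exception.

*Key words:* Homogenization, inverse problem, Lagrangian, saddle function, H-measure, ultrahyperbolic equation.

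RÉSUMÉ. — En dimension $d\ge2$, les énergies homogénéisées convexes, à un nombre arbitraire d'inconnues, déterminent à une homothétie près la loi d'un milieu ergodique non stratifié à un nombre fini de phases, parmi les milieux périodiques ou parmi ceux à interfaces négligeables. Les énergies non convexes la déterminent pour tout milieu ergodique à un nombre fini de phases.

*Classification A.M.S.:* 35B27, 49J45, 74Q05, 35R30.

---

Homogenization attaches to a composite an effective energy $j^{\rm hom}$, which depends on the energies of the phases and on their geometry. For periodic convex problems, Azé, Attouch and Wets [1] passed to the limit in the strain and the stress together: the Lagrangians epi/hypo-converge to the Lagrangian of $j^{\rm hom}$. Partial conjugation being one-to-one, this Lagrangian carries the same information as $j^{\rm hom}$. We ask how much information that is. Fix the geometry and let the energies of the phases vary. Which statistic of the geometry is necessary and sufficient to predict all the effective energies?

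The volume fractions give the first order term at small contrast, and the H-measures of Tartar [2] and Gérard [3] give the second. The search for a finer object is a theme of [4]; Rindler [5] has constructed one that contains both Young measures and H-measures. Higher order terms involve scale invariant integrals of correlation functions ([6], Chapter 15). In the inverse direction, linear effective properties yield bounds on volume fractions [7] and a spectral measure [8]. The effective conductivity of isotropic phases does not determine the geometry, as the coated spheres of Hashin and Shtrikman [9] show. The G-closure problem (see [10]) is the opposite one, where the energies are fixed and the geometry varies. We know of no earlier result that recovers a general microstructure from its effective energies.

We show that the statistic in question is the whole law of the medium, up to dilation. For convex energies with any number of unknowns this holds, laminates excepted, for periodic media and among media with negligible interfaces (Theorem 3.1). For nonconvex energies it holds for all ergodic media with finitely many phases (Theorem 4.1). In these classes, therefore, any refinement of H-measures that determines all homogenized limits must encode every correlation function, up to one common scale factor.

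Section 1 contains the definitions and the known results that we use. In Section 2 we construct a refinement of the Young measure and the H-measure that is a complete invariant for convex and convex-concave homogenization. It is identified in Section 3, where the primal-dual point of view is decisive. Two media with the same invariant can be coupled so that the strain fluctuations of one do no work against the stresses of the other. Such a coupling solves the ultrahyperbolic equations of F. John [11], whose singularities propagate along graphs of homotheties. Section 4 treats nonconvex energies by a different method, and Section 5 draws some consequences for composites.

## 1. HOMOGENIZATION IN AN ERGODIC MEDIUM

Throughout, $d\ge2$, $Y=(0,1)^d$, $B_r$ is the ball of radius $r$ centered at $0$, and $\langle h\rangle_Q$ is the mean of $h$ over $Q$.

A *medium* consists of a standard probability space $(\Omega,P)$, a jointly measurable, measure preserving, ergodic action $(T_x)$ of $\mathbb R^d$, and a measurable map $a:\Omega\to\{1,\dots,q\}$. We put $\chi_\alpha=1_{\{a=\alpha\}}$; the numbers $E\chi_\alpha$ are the volume fractions. The *realizations* of a function $f$ on $\Omega$ are the functions $f_\omega(x)=f(T_x\omega)$. The *law of the medium* is the law of $a_\omega$ in $L^1_{\rm loc}$. Primes refer to a second medium with the same $d$ and $q$.

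Two media are *homothetic* if $a'_{\omega'}$ has the law of $a_\omega(t\,\cdot)$ for some $t\in\mathbb R\setminus\{0\}$. A medium is a *laminate* of direction $n$ if $a\circ T_w=a$ a.s. for every $w\perp n$. It has *discrete spectrum* if the eigenfunctions of the action span $L^2(\Omega;\mathbb C)$. This includes all periodic and quasi-periodic media, for which $\Omega$ is a torus.

A function $f\in L^2(\Omega)$ is *regular* if, almost surely, $f_\omega$ agrees a.e. with a $C^\infty$ function on an open set of full measure. By stationarity, $f_\omega$ is then a.s. smooth near $0$, with value $f(\omega)$ at $0$. The medium is *regular* if $a$ is, that is, if its realizations are locally constant outside a closed null set.

The *empirical law* of a field $b$ over a bounded set $Q$ is the law of $b(x+\cdot)$, with $x$ uniform in $Q$. By the ergodic theorem, the empirical laws of any countable family of realizations converge a.s. to their joint law when $Q$ runs over large balls $B_R$, or over large cubes whose closure contains $0$ (see [12], Chapter 7). We also use Wiener's inequality [13], valid for any stationary field $h\ge0$, ergodic or not:

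$$P\Big(\sup_{r>0}\,\langle h\rangle_{B_r}>s\Big)\le C_d\,Eh/s. \tag{1.1}$$

Write $f\circ T_x=\int e^{ik\cdot x}\,d\mathcal E(k)f$ for the spectral resolution of the action. Let $\mathbb P$ be the space of lines through $0$ in $\mathbb R^d$, a line being represented by either of its unit vectors. For a bounded Borel function $\mu:\mathbb P\to\mathbb R$, put

$$\mu(D)=\int_{k\ne0}\mu(k/|k|)\,d\mathcal E(k).$$

This is a real self-adjoint operator. If $\mu$ is smooth, it is bounded on $L^p(\Omega)$ for $1<p<\infty$, by Mikhlin's theorem and transference [14].

The symbols $k_ik_j/|k|^2$ define operators $R_{ij}$. They satisfy $\sum_iR_{ii}f=f-Ef$ and, almost surely, in the sense of distributions,

$$\Delta(R_{ij}f)_\omega=\partial_i\partial_jf_\omega,\qquad \partial_l(R_{ij}f)_\omega=\partial_j(R_{il}f)_\omega . \tag{1.2}$$

The matrix $\Gamma=(R_{ij})$ is the orthogonal projection of $L^2(\Omega;\mathbb R^d)$ onto the space $\rm Pot$ of potential fields with mean zero. It acts on matrix fields row by row.

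We denote by $\operatorname{sp}f\subset\mathbb P$ the support of the H-measure $\Theta\mapsto\|1_\Theta(D)f\|_2^2$. Then

$$\operatorname{sp}f\cap\operatorname{sp}g=\emptyset\quad\text{implies}\quad E(fg)=Ef\;Eg . \tag{1.3}$$

The medium is a laminate of direction $n$ exactly when $\operatorname{sp}\chi_\alpha\subset\{n\}$ for all $\alpha$.

A *convex energy with $m$ rows* is a family $j=(j_1,\dots,j_q)$ of $C^\infty$ functions on $\mathbb R^{m\times d}$ with $cI\le D^2j_\alpha\le CI$ for some $c,C>0$. Its homogenized energy ([12], [15], [16]) is

$$j^{\rm hom}_a(\xi)=\min_{F\in{\rm Pot}^m}E\,j_a(\xi+F)=\min_{F\in{\rm Pot}^m}\ \max_{\sigma\in L^2}E\big[\sigma\cdot(\xi+F)-j_a^*(\sigma)\big]. \tag{1.4}$$

A *saddle energy* is a family of smooth functions $\kappa_\alpha(\xi,\eta)$ of two matrices, with bounded Hessians, uniformly convex in $\xi$ and uniformly concave in $\eta$. Its homogenized function is $\min_F\max_GE\,\kappa_a(\xi+F,\eta+G)$, where the rows of $F$ and $G$ range over $\rm Pot$.

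A *general energy* is a family of functions $W_\alpha$ on $\mathbb R^{m\times d}$ with

$$W_\alpha(\xi)\ge c|\xi|^2-C,\qquad |W_\alpha(\xi)-W_\alpha(\eta)|\le C(1+|\xi|+|\eta|)|\xi-\eta| .$$

Its homogenized energy ([17], [18]) is

$$W^{\rm hom}_a(\xi)=\lim_{R\to\infty}E\inf_{u\in H^1_0(RY;\mathbb R^m)}\big\langle W_{a_\omega}(\xi+Du)\big\rangle_{RY}. \tag{1.5}$$

This agrees with (1.4) in the convex case. The substitution $u\mapsto t^{-1}u(t\,\cdot)$ shows that homothetic media have the same homogenized energies.

We need two results of microlocal analysis. The first is the propagation of singularities; $\operatorname{WF}$ denotes the wave front set.

THEOREM 1.1 ([19], Theorem 26.1.1). — *Let $p$ be a real homogeneous polynomial on $\mathbb R^n$ and $u$ a distribution on $\mathbb R^n$ with $p(\partial)u=0$. If $(z,\zeta)\in\operatorname{WF}(u)$, then $p(\zeta)=0$ and $(z+s\nabla p(\zeta),\zeta)\in\operatorname{WF}(u)$ for every $s\in\mathbb R$.*

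The second is a form of Holmgren's theorem. The exterior normals to the support of a distribution belong to its analytic wave front set, whose directions are limited by the support of the Fourier transform.

THEOREM 1.2 ([19], Lemma 8.4.17 and Theorem 8.5.6). — *Let $u$ be a tempered distribution whose Fourier transform is supported in a closed cone $C$. If $y\notin\operatorname{supp}u$ and $x$ is a point of $\operatorname{supp}u$ nearest to $y$, then $y-x\in C$.*

For $f\in L^2(\Omega)$ put $\Sigma_\omega(f)=\operatorname{supp}\nabla f_\omega$. Theorem 1.2 implies that, almost surely,

$$\operatorname{dist}\big(x+w,\Sigma_\omega(f)\big)\le\max_{k\in\operatorname{sp}f}|k\cdot w|\qquad\text{for all }x\in\Sigma_\omega(f),\ w\in\mathbb R^d. \tag{1.6}$$

Indeed, $f_\omega$ is a.s. tempered. The spectral theorem, applied to a countable dense family of test functions, shows that its Fourier transform is a.s. supported in the closed cone over $\operatorname{sp}f$. Hence the gradient of the distance to $\operatorname{supp}\partial_if_\omega$ is a.e. either zero or a unit vector in that cone. Choosing $i$ with $x\in\operatorname{supp}\partial_if_\omega$ gives (1.6).

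## 2. THE FIELD LAW OF A MEDIUM

For each $l\ge0$, fix a countable, uniformly dense set of smooth compactly supported functions $g$ on $\{1,\dots,q\}\times(\mathbb R^d)^l$. List all the maps $g\,e_i$, for all $l$, $g$ and $i$, as $\varphi_1,\varphi_2,\dots$. Allowing repetitions, we arrange that $\varphi_n$ involves at most the first $n-1$ vector variables. In any medium define

$$F_n=\Gamma\,\varphi_n(a,F_1,\dots,F_{n-1}),\qquad n\ge1. \tag{2.1}$$

DEFINITION 2.1. — *The field law $\mathfrak m(a)$ is the law of the random sequence $(a,F_1,F_2,\dots)$. The $\sigma$-algebra generated by this sequence is denoted by $\mathcal A$.*

The field law records the values of the fields at a single point, and no length enters its definition.

The functions $g(a,F_1,\dots,F_l)$ are dense in $L^2(\mathcal A)$, and $R_{ij}$ maps each of them to a component of some $F_n$. So $L^2(\mathcal A)$ is invariant under the $R_{ij}$. Their symbols separate the points of $\mathbb P$, so by the functional calculus it is invariant under every $\mu(D)$.

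If $\mathfrak m(a)=\mathfrak m(a')$, we define $\Phi$ by sending each Borel function of $(a,F_1,\dots)$ to the same function of $(a',F'_1,\dots)$. This map preserves joint laws and pointwise operations, and $\Phi a=a'$. The same density argument gives

$$\Phi\,\mu(D)=\mu(D')\,\Phi\quad\text{on }L^2(\mathcal A). \tag{2.2}$$

In particular $\mathfrak m(a)$ determines the volume fractions and the H-measures of the $\chi_\alpha$.

THEOREM 2.2. — *For any two media, the following are equivalent:*

(i) *$j^{\rm hom}_a(0)=j^{\rm hom}_{a'}(0)$ for every convex energy, with any number of rows;*

(ii) *$\mathfrak m(a)=\mathfrak m(a')$;*

(iii) *every convex energy and every saddle energy has the same homogenized function in both media.*

*Proof.* — (iii) ⇒ (i) is trivial.

(ii) ⇒ (iii). Let $M_\alpha$ be $Dj_\alpha$, or $(D_\xi\kappa_\alpha,-D_\eta\kappa_\alpha)$, and let $\zeta$ be the argument of the homogenized function. The maps $M_\alpha$ are Lipschitz and strongly monotone. For small $s>0$, the map $F\mapsto F-s\Gamma M_a(\zeta+F)$ is thus a contraction on potential fields. Its fixed point $\bar F$ is the minimizer, or the saddle point. The iterates starting from $0$ are $\mathcal A$-measurable, and by (2.2) $\Phi$ sends them to the iterates of the second medium. Hence $(a,\bar F)$ and $(a',\bar F')$ have the same law, and the values agree.

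(i) ⇒ (ii). Let $G$ be the minimizer in (1.4) for $\xi=0$, and let the functions $\psi_\alpha$ be smooth with compact support. For small $|s|$, $j+s\psi$ is a convex energy, and by strong monotonicity its minimizer is within $C|s|$ of $G$ in $L^2$. Testing each problem with the minimizer of the other gives

$$\frac{d}{ds}\Big|_{s=0}(j+s\psi)^{\rm hom}_a(0)=E\,\psi_a(G).$$

So (i) implies that $(a,G)$ and $(a',G')$ have the same law, for every convex energy. It remains to prove the following assertion.

(2.3) *For all $n$ and $\varepsilon>0$ there is a convex energy with $n$ rows whose minimizer satisfies $\|G-(F_1,\dots,F_n)\|_2\le\varepsilon$ in every medium.*

We argue by induction, the case $n=0$ being empty. Let $j$ have $n-1$ rows and minimizer $G$. Choose $\tau\in C_c^\infty(\mathbb R^d;\mathbb R^d)$ equal to the identity near $0$, and put $\tau_N(\eta)=N\tau(\eta/N)$. Consider

$$\tilde j_\alpha(\xi,\eta)=j_\alpha(\xi)+\delta\Big[\tfrac12|\eta|^2-\varphi_n(\alpha,\xi)\cdot\tau_N(\eta)\Big].$$

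The Hessian of the bracket is bounded by a constant $C_N$. Its $\eta\eta$ block is at least $\frac12I$ for large $N$, because $D^2\tau_N=O(1/N)$. So $\tilde j$ is a convex energy when $\delta$ is small, depending on $j$ and $N$.

Let $(\tilde G,H)$ be its minimizer. The Euler equation in $\xi$ and the strong monotonicity of $Dj_\alpha$ give $\|\tilde G-G\|_2\le C(j,N)\,\delta$. The Euler equation in $\eta$ is

$$H=\Gamma\big[D\tau_N(H)^T\varphi_n(a,\tilde G)\big].$$

Since $|D\tau_N|\le C$, we have $\|H\|_2\le C$. Since $|D\tau_N(\eta)-I|\le C|\eta|/N$, it follows that

$$\|H-F_n\|_2\le C/N+C\,\|\tilde G-(F_1,\dots,F_{n-1})\|_2,$$

where $C$ depends only on $\tau$ and $\varphi_n$. We obtain (2.3) by choosing first $j$, then $N$, then $\delta$. □

## 3. RIGIDITY: THE CONVEX CASE

THEOREM 3.1. — *Suppose that both media are regular, or that one of them has discrete spectrum. Then the following are equivalent:*

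(i) *$j^{\rm hom}_a=j^{\rm hom}_{a'}$ for every convex energy, with any number of rows;*

(ii) *the media are homothetic, or they are laminates with a common direction and the same volume fractions.*

*Proof.* — (ii) ⇒ (i). Homothetic media were treated in Section 1. For a laminate of direction $n$ with volume fractions $c_\alpha$,

$$j^{\rm hom}_a(\xi)=\min\Big\{\sum_\alpha c_\alpha\, j_\alpha(\xi+b_\alpha\otimes n):\ b_\alpha\in\mathbb R^m,\ \sum_\alpha c_\alpha b_\alpha=0\Big\}.$$

Indeed $b_a\otimes n$ is a potential field. At the minimum, the stress $\sigma=Dj_a(\xi+b_a\otimes n)$ has $\sigma n$ constant, so that $\Gamma\sigma=0$.

(i) ⇒ (ii). We use Lemmas 3.2–3.4 below. By Theorem 2.2, $\mathfrak m(a)=\mathfrak m(a')$. If one medium is a laminate, (ii) follows from the equality of the H-measures and of the volume fractions. Assume that neither is.

Suppose first that one medium, say $a$, has discrete spectrum. Lemma 3.4 provides a countable dense subset $\mathcal C$ of $L^2(\mathcal A)$ to which Lemma 3.2 applies. Approximating $a$ by elements of $\mathcal C$, we conclude that the media are homothetic.

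Suppose now that both media are regular. Let $U_\omega$ be the largest open set on which $a_\omega$ is locally a.e. constant. By (1.2), elliptic regularity and induction, each $(F_n)_\omega$ is smooth on $U_\omega$. The same holds in the second medium. Let $\mathcal C$ consist of $a$ and the components of the $F_n$. If two elements of $\mathcal C$ have linearly independent gradients at $0$ with positive probability, Lemma 3.2 shows that the media are homothetic.

Otherwise, by stationarity and continuity, almost surely all these gradients are parallel at each point of $U_\omega$. We claim that every $(F_n)_\omega$ is then locally constant on $U_\omega$. Assume this for the indices below $n$, and write $\varphi_n(a,F_1,\dots,F_{n-1})=g\,e_{i_0}$. Then $g_\omega$ is locally constant on $U_\omega$, and all the $R_{ij}g$ belong to $\mathcal C$.

By (1.2), the tensor $\partial_l(R_{ij}g)_\omega$ is fully symmetric. At a point of $U_\omega$ the vectors $\nabla(R_{ij}g)_\omega$ are multiples of one unit vector $\nu$, so the tensor has the form $c\,\nu\otimes\nu\otimes\nu$. Its trace is $c\,\nu=\nabla g_\omega=0$. Hence the tensor vanishes, which proves the claim.

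Thus every function in $L^2(\mathcal A)$ has realizations that are locally constant on $U_\omega$. By Lemma 3.3 the medium is a laminate, contrary to our assumption. □

The first lemma passes from information at one point to information on the whole space.

LEMMA 3.2. — *Suppose $\mathfrak m(a)=\mathfrak m(a')$. Let $\mathcal C\subset L^2(\mathcal A)$ be countable, with $f$ and $\Phi f$ regular for every $f\in\mathcal C$. Suppose that for some $f_1,f_2\in\mathcal C$ the vectors $\nabla(f_1)_\omega(0)$ and $\nabla(f_2)_\omega(0)$ are linearly independent with positive probability. Then there is $t\ne0$ such that*

$$\big((\Phi f)_{\omega'}\big)_{f\in\mathcal C}\quad\text{and}\quad\big(f_\omega(t\,\cdot)\big)_{f\in\mathcal C}$$

*have the same law.*

*Proof.* — *Step 1: the coupling.* Let $\lambda$ be the probability on $\Omega\times\Omega'$, with marginals $P$ and $P'$, under which the sequences $(a,F_1,\dots)$ and $(a',F_1',\dots)$ coincide and $\omega,\omega'$ are conditionally independent given their common value. This is the relatively independent product of ergodic theory [20]; we do not know it to be invariant under any translation. With $S=\Phi\,E(\,\cdot\mid\mathcal A)$,

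$$\int f(\omega)g(\omega')\,d\lambda=E'(Sf\cdot g).$$

Moreover $f(\omega)=\Phi f(\omega')$ $\lambda$-a.s. when $f\in L^2(\mathcal A)$. The $R_{ij}$ are self-adjoint and preserve $L^2(\mathcal A)$, so they commute with $E(\,\cdot\mid\mathcal A)$. Together with (2.2), this gives $S\Gamma=\Gamma'S$.

For a bounded $f$ and a test function $\phi$, put $f^\phi(\omega)=\int f(T_{-x}\omega)\phi(x)\,dx$. The field $f^{\nabla\phi}$ is potential, hence so is $Sf^{\nabla\phi}$. If $B$ is an antisymmetric matrix, $g$ is bounded on $\Omega'$ and $\psi$ is a test function, then $\Gamma'(Bg^{\nabla\psi})=0$, because $k\cdot Bk=0$. Therefore

$$\int f^{\nabla\phi}(\omega)\cdot B\,g^{\nabla\psi}(\omega')\,d\lambda=0. \tag{3.1}$$

This is the orthogonality between the strains of one medium and the equilibrated stresses of the other.

*Step 2: John's equations.* Write $\bar\omega=(\omega,\omega')$, $z=(x,x')$ and $\bar T_z=T_x\times T'_{x'}$. Let $Q$ be the image of $\lambda\otimes dz$ under $(\bar\omega,z)\mapsto(\bar T_{-z}\bar\omega,z)$. If $\gamma$ is the Gaussian density, $\gamma(z)Q$ is a probability measure. We disintegrate it over its marginal $\tilde\lambda$ on $\Omega\times\Omega'$ and divide by $\gamma$. This gives

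$$Q(d\bar\omega,dz)=\tilde\lambda(d\bar\omega)\,\Lambda_{\bar\omega}(dz),$$

where the $\Lambda_{\bar\omega}$ are positive Radon measures on $\mathbb R^{2d}$ with $\int\gamma\,d\Lambda_{\bar\omega}=1$. Equation (3.1) becomes

$$\int f(\omega)g(\omega')\Big[\int\nabla\phi(x)\cdot B\nabla\psi(x')\,d\Lambda_{\bar\omega}\Big]d\tilde\lambda=0 .$$

Since $f$ and $g$ are arbitrary, the bracket vanishes $\tilde\lambda$-a.e. Let $B$ run over a basis, and $\phi\otimes\psi$ over a countable set with dense span. For $\tilde\lambda$-a.e. $\bar\omega$ we obtain

$$(\nabla_x\cdot B\nabla_{x'})\,\Lambda_{\bar\omega}=0\quad\text{on }\mathbb R^{2d},\ \text{for every antisymmetric }B. \tag{3.2}$$

*Step 3: choice of a pair of realizations.* Let $\mathcal G$ be the set of $\bar\omega$ with the following properties:

- for every $f\in\mathcal C$, the realizations $f_\omega$ and $(\Phi f)_{\omega'}$ are smooth on open sets of full measure containing $0$, and their smooth representatives agree at $0$;
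- the empirical laws over $B_R$ of the two families $(f_\omega)_f$ and $((\Phi f)_{\omega'})_f$ converge to the respective laws.

Then $\lambda(\mathcal G)=1$. The subset $\mathcal G_1$ on which $\nabla(f_1)_\omega(0)$ and $\nabla(f_2)_\omega(0)$ are independent has positive measure.

By the definition of $Q$, there is $\bar\omega$ for which $\Lambda=\Lambda_{\bar\omega}$ satisfies (3.2), is carried by $\{z:\bar T_z\bar\omega\in\mathcal G\}$, and charges $\{z:\bar T_z\bar\omega\in\mathcal G_1\}$. Translating $\bar\omega$ and $\Lambda$, we may assume that $\bar\omega\in\mathcal G_1$ and $0\in\operatorname{supp}\Lambda$.

Let $U_f$ and $U_f'$ be the largest open sets on which $f_\omega$ and $(\Phi f)_{\omega'}$ are smooth. The function $h_f(x,x')=f_\omega(x)-(\Phi f)_{\omega'}(x')$ is smooth on $U_f\times U_f'$ and vanishes $\Lambda$-a.e. there. Hence

$$h_f=0\quad\text{on }\operatorname{supp}\Lambda\cap(U_f\times U'_f). \tag{3.3}$$

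*Step 4: propagation.* For $s\in\mathbb R^2\setminus\{0\}$ let $h=s_1h_{f_1}+s_2h_{f_2}$. Then $\nabla h(0)=(As,-A's)$, where $A,A'$ are $d\times2$ matrices and $A$ is injective. If $\rho\ge0$ is a cutoff with small support and $\rho(0)>0$, then by (3.3)

$$\int\rho\,e^{-iNh}\,d\Lambda=\int\rho\,d\Lambda>0\qquad\text{for all }N .$$

Taking $h$ as one of the local coordinates, we see that $(0,\nabla h(0))\in\operatorname{WF}(\Lambda)$.

Apply Theorem 1.1 with $p(k,k')=k\cdot Bk'$. Its first assertion gives $As\cdot BA's=0$ for every antisymmetric $B$. So $A's$ is a multiple of $As$ for every $s$. Since $A$ is injective, linearity forces $A'=tA$ for a single $t\in\mathbb R$.

At the covector $(k,-tk)$, with $k=As$, the gradient of $p$ is $-(tBk,Bk)$. As $B$ varies, $Bk$ ranges over $k^\perp$. The second assertion of Theorem 1.1 therefore gives $(tw,w)\in\operatorname{supp}\Lambda$ for all $w\perp As$. The range of $A$ has dimension two, so every $w$ is orthogonal to some $As\ne0$. Consequently

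$$\{(tw,w):w\in\mathbb R^d\}\subset\operatorname{supp}\Lambda .$$

If $t=0$, then (3.3) shows that $(\Phi f_1)_{\omega'}$ is a.e. constant. By the convergence of the empirical laws, $\Phi f_1$ is constant, and so is $f_1$, which is false. Thus $t\ne0$, and (3.3) gives

$$(\Phi f)_{\omega'}(w)=f_\omega(tw)\quad\text{for a.e. }w\text{ and every }f\in\mathcal C .$$

Passing to the limit in the empirical laws completes the proof. □

The second lemma deals with the case where there are no gradients to work with.

LEMMA 3.3. — *Let the medium be regular. Suppose that for every $f\in L^2(\mathcal A)$, $f_\omega$ is almost surely locally constant on $U_\omega$. Then the medium is a laminate.*

*Proof.* — By assumption, $\Sigma_\omega(f)$ lies in the closed null set $\Sigma_\omega=\mathbb R^d\setminus U_\omega$.

*Step 1: multipliers are local.* For $f\in L^2(\mathcal A)$ and continuous $\mu$, almost surely

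$$\Sigma_\omega(\mu(D)f)\subset\Sigma_\omega(f). \tag{3.4}$$

Indeed, on a ball where $f_\omega$ is constant, $(R_{ij}f)_\omega$ is harmonic by (1.2). It is constant on a smaller ball, since $U_\omega$ is dense, and hence on the whole ball. This proves (3.4) for $R_{ij}$, and then for polynomials in the $R_{ij}$. The general case follows from the Stone–Weierstrass theorem, since convergence in $L^2(\Omega)$ gives a.s. convergence in $L^2_{\rm loc}$ along a subsequence.

*Step 2: products create no new directions.* The algebra $\mathcal P=\bigcap_{p<\infty}L^p(\mathcal A)$ is invariant under smooth multipliers. We claim that

$$\operatorname{sp}(fg)\subset\operatorname{sp}f\cup\operatorname{sp}g\qquad\text{for }f,g\in\mathcal P. \tag{3.5}$$

We may assume $Ef=Eg=0$. Let $\mu$ be smooth with support disjoint from $\operatorname{sp}f\cup\operatorname{sp}g$. We must show that $h=\mu(D)(fg)$ vanishes. For each $n$, choose a finite smooth partition of unity $(\vartheta^n_i)$ on $\mathbb P$ whose supports have diameter less than $1/n$. Then

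$$h=\sum_{i,j,l}(\vartheta_l^n\mu)(D)\big[\vartheta^n_i(D)f\cdot\vartheta^n_j(D)g\big].$$

Fix $\omega$ outside the exceptional sets for the countably many functions that occur here, and suppose that $x\in\Sigma_\omega(h)$.

For each $n$, $x$ belongs to $\Sigma_\omega(h_n)$ for some nonzero summand $h_n$. Call its two factors $f_n$ and $g_n$. Along a subsequence, the sets $\operatorname{sp}f_n$, $\operatorname{sp}g_n$, $\operatorname{sp}h_n$ converge to points $k_1\in\operatorname{sp}f$, $k_2\in\operatorname{sp}g$, $k_3\in\operatorname{supp}\mu$. In particular $k_3$ differs from $k_1$ and $k_2$ in $\mathbb P$.

Let $y\in x+k_3^\perp$. By (1.6) there are points $y_n\in\Sigma_\omega(h_n)$ converging to $y$. By (3.4),

$$y_n\in\Sigma_\omega(f_ng_n)\subset\Sigma_\omega(f_n)\cup\Sigma_\omega(g_n).$$

If $y_n\in\Sigma_\omega(f_n)$ infinitely often, then (1.6) and the closedness of $\Sigma_\omega$ give $y+k_1^\perp\subset\Sigma_\omega$. Otherwise they give $y+k_2^\perp\subset\Sigma_\omega$.

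For $i=1,2$, let $N_i$ be the set of $s\in\mathbb R$ such that the hyperplane $\{y:k_i\cdot y=s\}$ lies in $\Sigma_\omega$. This is a closed null set, since $\Sigma_\omega$ is one. We have just covered the hyperplane $x+k_3^\perp$ by the two sets $\{y:k_i\cdot y\in N_i\}$. Both are null in that hyperplane, because neither $k_1\cdot y$ nor $k_2\cdot y$ is constant on it. This is a contradiction.

So $h_\omega$ is a.s. constant. By ergodicity $h=Eh=0$, which proves (3.5).

*Step 3: conclusion.* If the medium is not a laminate, $\bigcup_\alpha\operatorname{sp}\chi_\alpha$ contains two points. Applying smooth multipliers supported near these points, we obtain nonzero $f,g\in\mathcal P$ with mean zero and $\operatorname{sp}f\cap\operatorname{sp}g=\emptyset$. By (3.5) and (1.3),

$$E(f^2g^2)=Ef^2\,Eg^2>0 .$$

On the other hand, (3.5) allows us to write $fg=\tilde f+\tilde g$, with $\tilde f,\tilde g\in\mathcal P$, $\operatorname{sp}\tilde f\subset\operatorname{sp}f$ and $\operatorname{sp}\tilde g\subset\operatorname{sp}g$. Using (3.5) and (1.3) again,

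$$E(f^2g^2)=E\big[(f\tilde f)\,g\big]+E\big[f\,(g\tilde g)\big]=0 .$$

This contradiction proves the lemma. □

The last lemma produces smooth fields from a medium that is only measurable. A *trigonometric polynomial* is a finite sum of eigenfunctions of the action. Its realizations are smooth on $\mathbb R^d$.

LEMMA 3.4. — *Suppose that $\mathfrak m(a)=\mathfrak m(a')$, and that $a$ has discrete spectrum and is not a laminate. Let $\mathcal T$ be the space of $f\in L^2(\mathcal A)$ such that $f$ and $\Phi f$ are both trigonometric polynomials. Then $\mathcal T$ is dense in $L^2(\mathcal A)$, and it contains two functions whose gradients at $0$ are a.s. linearly independent.*

*Proof.* — For a line $\theta\in\mathbb P$, let $\Pi_\theta=1_{\{\theta\}}(D)$. Then $\Pi_\theta+E$ is the conditional expectation onto the $\sigma$-algebra $\mathcal I_\theta$ of events invariant under $\theta^\perp$. By (1.3), the $\sigma$-algebras of two distinct lines are independent. The hypotheses imply that there are at least two lines $\theta$ for which some $\Pi_\theta\chi_\alpha$ is nonzero.

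Fix a vector $k_0\ne0$, spanning a line $\theta_1$. Choose $\theta_2\neq\theta_1$ and $\alpha$ with $g=\Pi_{\theta_2}\chi_\alpha\ne0$. The function $g$ is bounded, and its spectral measure $\nu_g$ has an atom $l_0\in\theta_2\setminus\{0\}$. Let $\theta_3$ be the line through $k_0+l_0$. Let $L:\theta_1\to\theta_2$ be the linear map with $Lk_0=l_0$, so that for $k\in\theta_1$ and $l\in\theta_2$ we have $k+l\in\theta_3$ exactly when $l=Lk$. Consider the self-adjoint operator

$$\mathcal N=\Pi_{\theta_1}\,g\,\Pi_{\theta_3}\,g\,\Pi_{\theta_1}.$$

If $f$ is in the range of $\Pi_{\theta_1}$, independence shows that the autocorrelation of $fg$ is the product of those of $f$ and $g$. Thus $\nu_{fg}=\nu_f*\nu_g$, and

$$\langle\mathcal Nf,f\rangle=\|\Pi_{\theta_3}(fg)\|_2^2=\int\nu_g(\{Lk\})\,d\nu_f(k).$$

So $\mathcal N$ is the Fourier multiplier with symbol $\nu_g(\{Lk\})$ on $\theta_1$, and zero elsewhere. For $\varepsilon>0$ this symbol exceeds $\varepsilon$ at finitely many points only. Hence $\Pi=1_{(\varepsilon,\infty)}(\mathcal N)$ is the projection onto finitely many frequencies in $\theta_1\setminus\{0\}$, and these include $k_0$ when $\varepsilon$ is small.

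The computation of the symbol did not use discreteness of the spectrum. It applies equally to the operator $\mathcal N'$ built from $\Phi g$ in the second medium. By (2.2), $\mathcal N$ preserves $L^2(\mathcal A)$ and $\Phi\mathcal N=\mathcal N'\Phi$. Therefore $\Phi\Pi=1_{(\varepsilon,\infty)}(\mathcal N')\Phi$, and $\Pi$ maps $L^2(\mathcal A)$ into $\mathcal T$.

If $f\in L^2(\mathcal A)$ is orthogonal to $\mathcal T$, then $Ef=0$ and $\|\Pi f\|_2^2=\langle f,\Pi f\rangle=0$. So $\mathcal E(\{k_0\})f=0$ for every $k_0$, and $f=0$. This proves density.

The construction also gives nonzero elements of $\mathcal T$ in the ranges of $\Pi_\theta$ for two distinct lines $\theta$. Their realizations are nonconstant trigonometric polynomials in one variable, whose gradients lie along these lines and are a.e. nonzero. □

## 4. RIGIDITY: THE NONCONVEX CASE

A nonconvex energy can force its near minimizers to oscillate in a prescribed way. We use such oscillations as a coordinate grid in which to read the medium.

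THEOREM 4.1. — *For any two media, the following are equivalent:*

(i) *$W^{\rm hom}_a(0)=W^{\rm hom}_{a'}(0)$ for every general energy with $(d+1)^2$ rows;*

(ii) *the media are homothetic.*

We first show that (i) transfers patterns from one medium to the other, at an unknown scale. For measurable $p,\tilde p:Y\to\{1,\dots,q\}$, let $\delta(p,\tilde p)$ be the measure of $\{p\ne\tilde p\}$.

LEMMA 4.2. — *Assume (i). Let $p_1,\dots,p_n:Y\to\{1,\dots,q\}$ be measurable, and let $L,\eta>0$ satisfy*

$$E\min_\ell\delta\big(a_\omega(L\,\cdot),p_\ell\big)<\eta .$$

*Let $G\subset\Omega'$ have probability at least $1/2$. Then there are $\omega'\in G$, an index $\ell$, and a cube $x_0+rY$, with $r\in\mathbb R\setminus\{0\}$ and $0$ in its closure, such that*

$$\delta\big(a'_{\omega'}(x_0+r\,\cdot),p_\ell\big)\le C\eta ,$$

*where $C$ depends only on $d$.*

*Proof.* — *Step 1: the energies.* Let $\mathcal K=\{e_i\}\cup\{e_i+e_j:i<j\}$. On $[0,1]^d$ put $\psi_0(y)=\prod_j\sin^2\pi y_j$ and $\psi_i=y_i\psi_0$ for $1\le i\le d$. These functions vanish on $\partial Y$ together with their gradients, and

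$$\nabla\psi_i-y_i\nabla\psi_0=\psi_0\,e_i. \tag{4.1}$$

For $y\in\mathbb T^d=\mathbb R^d/\mathbb Z^d$ and $\ell\in\{1,\dots,n\}$, let $\Xi(y,\ell)$ be the matrix with the $(d+1)^2$ rows

$$k\cos2\pi k\cdot y,\quad k\sin2\pi k\cdot y\quad(k\in\mathcal K),\qquad \ell\,\nabla\psi_i(y)\quad(0\le i\le d).$$

The map $\Xi$ is continuous, so its range $K$ is compact. Its value determines $y$, and by (4.1) it determines $\ell$ when $y\in Y$. Thus any continuous function of $(y,\ell)$ that vanishes for $y\in\partial Y$ is a continuous function of $\Xi(y,\ell)$. By extension and approximation, there are Lipschitz functions $w_\alpha$ on matrices, with values in $[0,1]$, such that

$$\sum_\alpha\int_Y\big|w_\alpha(\Xi(y,\ell))-1_{\{p_\ell(y)\ne\alpha\}}\big|\,dy<\eta\qquad\text{for every }\ell. \tag{4.2}$$

Define general energies by

$$W^N_\alpha(\xi)=N\operatorname{dist}^2(\xi,K)+w_\alpha(\xi).$$

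In the first medium, let $y(x)=x/L$ mod $\mathbb Z^d$. On each cube of the grid $L\mathbb Z^d$, let $\ell(x)$ be the index of a pattern closest to $a_\omega$ on that cube. Then $\Xi(y(x),\ell(x))$ is the gradient of a bounded Lipschitz map. Cutting this map off near $\partial(RY)$ and using (4.2), we get $(W^N)^{\rm hom}_a(0)<2\eta$. By (i),

$$(W^N)^{\rm hom}_{a'}(0)<2\eta\qquad\text{for every }N .$$

*Step 2: choice of a point and a scale.* Fix $N$. By (1.5), there are $R$ and a measurable choice of competitors in $H^1_0(RY)$ for the second medium, with expected mean energy below $2\eta$. Make this choice in each cube of a uniformly shifted grid of mesh $R$. We obtain a random map $u_N$ on $\mathbb R^d$, jointly stationary with $a'$, such that $E\,W^N_{a'}(Du_N)<2\eta$. Both $u_N$ and $Du_N$ are stationary and square integrable, so $\langle Du_N\rangle_{B_r}\to0$ a.s. as $r\to\infty$.

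Choose $(y_N,\ell_N)$, as a Borel function of $Du_N$, so that $\Xi(y_N,\ell_N)$ is a point of $K$ nearest to $Du_N$. Put $z^k_N=e^{2\pi ik\cdot y_N}$. Almost surely, $0$ is a Lebesgue point of the $z_N^k$. By (1.1), with probability at least $3/4$,

$$\big\langle N\operatorname{dist}^2(Du_N,K)+w_{a'}(Du_N)\big\rangle_{B_r}\le C\eta\qquad\text{for all }r>0. \tag{4.3}$$

We fix a sample that has these three properties and whose medium comes from a point $\omega'_N\in G$.

The function $r\mapsto\min_j|\langle z_N^{e_j}\rangle_{B_r}|$ is continuous and tends to $1$ as $r\to0$. By (4.3), its upper limit at infinity is at most $C(\eta/N)^{1/2}$. For large $N$ it therefore equals $1/2$ at some radius $r_N$. We rescale by $r_N$, keeping the same notation for the fields, and write $b_N=a'_{\omega_N'}(r_N\,\cdot)$. Then (4.3) holds with $b_N$ in place of $a'$, and

$$\min_j\big|\langle z_N^{e_j}\rangle_{B_1}\big|=\tfrac12,\qquad Du_N-\Xi(y_N,\ell_N)\to0\ \text{ in }L^2_{\rm loc}(\mathbb R^d). \tag{4.4}$$

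*Step 3: the grid is rigid.* Along a subsequence, $z^k_N$ converges weakly\* in $L^\infty$ to some $z^k$, for each $k\in\mathcal K$. By (4.4), $\operatorname{curl}(kz^k_N)\to0$ in $H^{-1}_{\rm loc}$. Equivalently, $\operatorname{div}(vz_N^k)\to0$ in $H^{-1}_{\rm loc}$ for every $v\perp k$. So $z^k$ depends only on $k\cdot x$.

Let $k\neq l$ in $\mathcal K$, and choose $v\perp l$ with $v\cdot k=1$. The div-curl lemma [21], applied to $kz_N^k$ and to $vz_N^l$ or its conjugate, gives

$$z_N^kz_N^l\rightharpoonup z^kz^l,\qquad z_N^k\overline{z_N^l}\rightharpoonup z^k\overline{z^l}.$$

Hence, for $i\ne j$,

$$z^{e_i+e_j}=z^{e_i}z^{e_j},\qquad z^{e_i}=z^{e_i+e_j}\,\overline{z^{e_j}} .$$

It follows that $z^{e_i}(x_i)\big(1-|z^{e_j}(x_j)|^2\big)=0$ a.e. By (4.4), $z^{e_i}$ is not identically zero. So $|z^{e_j}|=1$ a.e., and the convergence is strong in $L^2_{\rm loc}$.

Applying $\partial_i-\partial_j$ to the first identity gives $(z^{e_i})'\otimes z^{e_j}=z^{e_i}\otimes(z^{e_j})'$. Therefore $z^{e_j}=e^{2\pi i(tx_j+\beta_j)}$, with the same real $t$ for all $j$. By (4.4), $t\ne0$. We have shown that $y_N$ converges locally in measure to $y(x)=tx+\beta$ mod $\mathbb Z^d$.

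*Step 4: the label is constant on a cell.* Choose a cube $Q=x_0+t^{-1}Y$, with $0$ in its closure, on which $y(x)=t(x-x_0)$. By (4.4) and Step 3, the curl of $\ell_N\,(\nabla\psi_i)(y(x))$ tends to $0$ in $H^{-1}(Q)$. That is,

$$\nabla\ell_N\wedge(\nabla\psi_i)(y(x))\to0\quad\text{in }H^{-1}(Q),\qquad 0\le i\le d .$$

By (4.1), $\nabla\ell_N\wedge e_i\to0$ in $H^{-1}_{\rm loc}(Q)$ for every $i$. As $d\ge2$, this gives $\nabla\ell_N\to0$ in $H^{-1}_{\rm loc}(Q)$. The inequality $\|v\|_{L^2}\le C(\|v\|_{H^{-1}}+\|\nabla v\|_{H^{-1}})$, applied after a cutoff, shows that a subsequence of the bounded sequence $(\ell_N)$ converges in $L^2(Q)$ to a constant $\ell\in\{1,\dots,n\}$.

Thus $Du_N\to\Xi(y(x),\ell)$ in $L^2(Q)$. Since $Q\subset B_{\sqrt d/|t|}$, (4.3) gives

$$\big\langle w_{b_N(x)}\big(\Xi(y(x),\ell)\big)\big\rangle_Q\le C\eta+o(1).$$

By (4.2), $\delta\big(b_N(x_0+t^{-1}\cdot),p_\ell\big)\le C\eta$ for large $N$. Undoing the rescaling proves the lemma. □

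*Proof of Theorem 4.1.* — We know that (ii) implies (i). Assume (i). The energies $|\xi|^2+c_\alpha$ show that the volume fractions agree. We may assume that one of them, $c=E\chi_\alpha$, lies in $(0,1)$, since otherwise both media are the same constant. Write $\chi=\chi_\alpha$, and let $M_s$ denote averaging over balls of radius $s$.

We first choose $G\subset\Omega'$, of probability at least $1/2$, so that the following hold uniformly in $\omega'\in G$ and in the cubes $Q$ whose closure contains $0$:

(a) $\langle|M_s\chi'_{\omega'}-\chi'_{\omega'}|\rangle_Q\to0$ as $s\to0$;

(b) $\langle|M_s\chi'_{\omega'}-c|\rangle_Q\to0$ as $s\to\infty$;

(c) the empirical law of $a'_{\omega'}$ over $Q$ tends to the law of $a'$ as the side of $Q$ tends to infinity.

This is possible by Egorov's theorem, once each convergence is known to hold almost surely, uniformly in $Q$. For (c), this is the ergodic theorem. For (a), the stationary fields $\sup_{s\le s_0}|M_s\chi'-\chi'|$ decrease to $0$ in $L^1(\Omega')$ as $s_0\downarrow0$, so by (1.1) their maximal functions decrease to $0$ a.s. The argument for (b) is the same.

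Let $\eta>0$, and metrize the weak convergence of laws. Choose $L\ge1/\eta$ so that, with probability greater than $1-\eta/2$, the empirical law of $a_\omega$ over $LY$ is within $\eta$ of the law of $a$. Since $L^1(Y)$ is separable, finitely many patterns $a_\omega(L\,\cdot)$, coming from such $\omega$, satisfy the hypothesis of Lemma 4.2.

Apply the lemma with $\eta=1/n$. We obtain $L_n\to\infty$, points $\omega_n\in\Omega$ and $\omega_n'\in G$, and cubes $Q_n=x_n+r_nY$ with $0$ in their closure. Put

$$s_n=r_n/L_n,\qquad b_n=a'_{\omega'_n}(x_n+s_n\,\cdot).$$

The fields $b_n$ and $a_{\omega_n}$ agree on all but a fraction $C/n$ of $L_nY$. Hence

(4.5) *the empirical law of $b_n$ over $L_nY$ converges to the law of $a$.*

Suppose that $s_n\to0$ along a subsequence. For every $\rho>0$, (4.5) and (a) give

$$E|M_\rho\chi-\chi|=\lim_n\big\langle|M_{\rho|s_n|}\chi'_{\omega'_n}-\chi'_{\omega_n'}|\big\rangle_{Q_n}=0 .$$

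Letting $\rho\to\infty$ yields $\chi=c$, which is absurd. If $|s_n|\to\infty$ along a subsequence, then (4.5) and (b) give $E|M_\rho\chi-c|=0$, and letting $\rho\to0$ yields the same absurdity.

So a subsequence of $(s_n)$ converges to some $s\ne0$, and along it $|r_n|\to\infty$. By (c), the empirical laws in (4.5) converge to the law of $a'_{\omega'}(s\,\cdot)$. The media are therefore homothetic. □

*Remarks.* — 1. Convex energies see only the direction and the volume fractions of a laminate, whereas nonconvex ones see the law of its whole stacking sequence, up to dilation. That nonconvex homogenization of a laminate can involve oscillations along the layers was discovered by Müller [17].

2. The assumption $d\ge2$ cannot be dropped. In dimension one, all homogenized energies depend on the volume fractions alone.

## 5. APPLICATIONS TO COMPOSITES

5.1. We return to the periodic setting of [1], Section 5.1, with $m$ coupled potentials in place of the displacement. On a nonempty bounded open set $O$, and apart from the load, the homogenized Lagrangian is

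$$K^{\rm hom}_a(u,\sigma)=\int_O\big[\sigma\cdot Du-(j_a^{\rm hom})^*(\sigma)\big]\,dx .$$

COROLLARY 5.1. — *Let $a,a':\mathbb R^d\to\{1,\dots,q\}$ be measurable and periodic, possibly with different lattices, and suppose that $a$ is not a laminate. Then $K_a^{\rm hom}=K_{a'}^{\rm hom}$ for every convex energy, with any number of rows, if and only if $a'(x)=a(tx+x_0)$ a.e. for some $t\ne0$ and $x_0\in\mathbb R^d$.*

*Proof.* — Taking $u=0$ and $\sigma$ constant shows that $K^{\rm hom}_a$ determines $(j^{\rm hom}_a)^*$, and hence $j_a^{\rm hom}$. The law of a periodic medium is the uniform law on its translates. Now apply Theorem 3.1. □

Within a compact class, such as that given by a bound on the perimeters of the phases, finitely many measurements suffice for any prescribed accuracy.

COROLLARY 5.2. — *Let $\mathcal M$ be a family of $Y$-periodic media that is compact in $L^1(Y)$. Let $a\in\mathcal M$ not be a laminate, and let $\varepsilon>0$. There are $\delta>0$ and a finite set $J$ of convex energies with the following property: if $b\in\mathcal M$ and $|j_b^{\rm hom}(0)-j_a^{\rm hom}(0)|<\delta$ for all $j\in J$, then $\|b-a(t\cdot+x_0)\|_{L^1(Y)}<\varepsilon$ for some $t\neq0$ and $x_0$.*

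*Proof.* — The map $b\mapsto j_b^{\rm hom}(0)$ is continuous on $\mathcal M$. Indeed, if $b_n\to b$ and $G_n,G$ are the minimizers, strong monotonicity gives

$$c\,\|G_n-G\|_2\le\|Dj_{b_n}(G)-Dj_b(G)\|_2\to0 .$$

The media of $\mathcal M$ at distance at least $\varepsilon$ from all the functions $a(t\cdot+x_0)$ form a compact set. By Theorems 2.2 and 3.1, it is covered by the open sets $\{b:|j_b^{\rm hom}(0)-j_a^{\rm hom}(0)|>\delta\}$, as $j$ and $\delta>0$ vary. A finite subcover gives the result. □

5.2. Consider ergodic assemblages of coated spheres that fill space up to a null set, with a fixed ratio of core to outer radius. They all have the same effective conductivity for isotropic linear phases [9]. They are regular and are not laminates, so by Theorem 3.1 a convex energy separates any two of them that are not homothetic.

More generally, let two media satisfy the hypothesis of Theorem 3.1 and not be laminates. If their convex homogenized energies agree, the media are homothetic, and so their nonconvex homogenized energies (1.5) agree as well.

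*Remark.* — Theorem 3.1 uses energies with arbitrarily many rows. We have not decided whether a fixed number of rows, or quadratic energies alone, would suffice. Nor have we proved that theorem for arbitrary measurable media; for these, convex energies determine the field law (Theorem 2.2), and we recover the law of the medium only from nonconvex ones (Theorem 4.1).
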